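\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\Ropt}{R_{\mathrm{opt}}}
\newcommand{\Rone}{R_{\mathrm{one}}}
\newcommand{\Rtwo}{R_{\mathrm{two}}}
\newcommand{\eI}{\varepsilon_{\mathrm{Im}}}
\newcommand{\eS}{\varepsilon_{\mathbf{S}}}
\newcommand{\Ima}{\operatorname{Im}}

\title{On the limits of one--step spectral regularization\\ for the cross--power spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cross--power spectrum of a hidden process can be estimated from noisy linear measurements in two steps, by regularizing the time series, or in one step, by regularizing the equation that links the two spectra. Vallarino et al.\ expected the one--step approach to be better, because its filter factors are monotone in the products of the singular values, while the two--step factors jitter. We prove sharp lower bounds for all monotone filters. We consider the imaginary part of the Welch spectrum, with white Gaussian noise and a signal whose law is invariant under permutations and sign changes of the sources. Let the noise vanish, with enough sensors and with a dimensionless parameter $\theta$ of the signal kept fixed. Then: (i) for singular values that decay like $\exp(-c\,i^{1/d})$, the best monotone filter achieves only the fraction $\Gamma(d+1)^2/\Gamma(2d+1)$ of the error reduction achieved by two--step Tikhonov, which is $1/6$ in a spherical geometry; (ii) for singular values $i^{-r/2}$, $r>1$, the fraction tends to zero, and we find its order. In case (i) we also determine how much jitter is needed for optimality, and how fast $\theta$ must grow for the one--step approach to win. For a white Gaussian signal and $M\geq3$ sensors, the worst ratio between the two errors is exactly $M/2-1+1/(M-1)$. For the same signal we construct problems in which two--step Tikhonov is consistent for the whole spectrum and no monotone filter is, even when tuned on the true signal.
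\end{abstract}

\noindent{\it Keywords\/}: regularization theory, cross--power spectrum, filter factors, lower bounds, hyperbolic cross, magneto--/electro--encephalography (M/EEG).

\section{Introduction}

In many dynamical inverse problems the quantity of interest is the dependence between the components of the hidden signal. The main example is functional connectivity in M/EEG, where most metrics are derived from the cross--power spectrum of the sources. The imaginary part of this spectrum has a special role, because instantaneous mixing of independent sources does not contribute to it systematically \cite{nolte}.

The usual pipeline has two steps: one inverts the forward matrix $\mbf{G}$ with a regularization method, and then applies a spectral estimator to the result. Simulations have shown that this pipeline needs a regularization parameter of its own \cite{hincapie,complexity,tuning}. Vallarino, Sommariva, Piana and Sorrentino \cite{source} proved this for the Tikhonov method and white Gaussian signals. They also proposed to replace the pipeline by a single inversion of $\mbf{G}\otimes\mbf{G}$. Their argument rests on the filter factors. Plotted against the singular values $\sigma_i\sigma_j$ of $\mbf{G}\otimes\mbf{G}$, the one--step factors form an increasing curve, while the two--step factors \emph{jitter}. From this they expected the one--step approach to perform better, and left the analysis open. One--step methods based on projections \cite{psiicos} and on sparsity \cite{carini} have given good numerical results, but we know of no error analysis that tests the argument of \cite{source}.

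Here we ask how much a filter without jitter can achieve. We assume white Gaussian noise and sources with random positions and polarities, and we first consider the imaginary part of the spectrum. The error then depends on the signal through a scale, a signal--to--noise ratio and a number $\theta$, which equals one for a white Gaussian signal. We prove the following.
\begin{itemize}
\item[(i)] For fixed $\theta$, vanishing noise and enough sensors, monotone filters lose an explicit constant factor in the number of recovered entries when $\sigma_i$ decays like $\exp(-c\,i^{1/d})$ (Theorem~\ref{th:severe}). When $\sigma_i=i^{-r/2}$, $r>1$, they recover a number of entries of order $k(\log k)^{1+1/r}$, where $k$ is the number of components above the noise; two--step Tikhonov recovers a number of order $k^2$ (Theorem~\ref{th:mild}).
\item[(ii)] For every $\mbf{G}$, no linear estimator recovers more than $(1+\sqrt\theta)^2/(4\sqrt\theta)$ times as much as a rescaled two--step Tikhonov estimate. This is sharp for $\theta\geq1$ (Theorem~\ref{th:kant}).
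\item[(iii)] For a white Gaussian signal we find the exact worst--case loss of monotone filters with $M$ sensors (Theorem~\ref{th:worst}). We also show that they can be inconsistent for the whole spectrum when two--step Tikhonov is consistent (Theorem~\ref{th:path}).
\end{itemize}
The mechanism is the product of signal and noise. It has mean zero and is neglected in \cite{source}, but its variance is proportional to $\sigma_i^{-2}+\sigma_j^{-2}$, which is not a function of $\sigma_i\sigma_j$. A monotone filter must suppress the noisy pairs made of one very strong and one weak component. It must then also suppress all the clean pairs with a smaller product.

Some ingredients are known. The two families of filter factors also appear as Kronecker and two--step kernel ridge regression, whose spectral forms and consistency are studied in \cite{stock}. Truncation by products of singular values is hyperbolic cross approximation \cite{dung}. The idea that good quadratic estimators filter the data before squaring them is familiar in cosmology \cite{tegmark}, and Corollary~\ref{cor:white} is an elementary instance of it. Monotone filters have recently been studied as a class in linear regression \cite{kim}. The constant in (ii) is that of the Kantorovich inequality. To our knowledge, the lower bounds and the sharpness statements are new.

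Section 2 sets up the problem and Section 3 computes the error of an arbitrary filter. Section 4 treats severely and mildly ill--posed problems, Section 5 arbitrary forward matrices, and Section 6 the whole spectrum. Section 7 discusses the scope of the results.

\section{Definition of the problem}

We collect $T$ samples of the $N$ sources in $\mbf{x}\in\mathbb{R}^{N\times T}$ and observe
\begin{equation}
\mbf{y}=\mbf{G}\mbf{x}+\mbf{n}.
\end{equation}
The matrix $\mbf{G}$ has size $M\times N$, with $2\leq M\leq N$. Its singular values are $\sigma_1\geq\dots\geq\sigma_M>0$, and its left and right singular vectors are $\mbf{u}_1,\dots,\mbf{u}_M$ and $\mbf{v}_1,\dots,\mbf{v}_N$. The Welch spectrum \cite{welch} is the quadratic form
\begin{equation}
\mbf{S}^{\mbf{x}}(f)=\mbf{x}\mbf{H}_f\mbf{x}^t,\qquad \mbf{H}_f=\frac1P\sum_{p=1}^P\mbf{h}_{p,f}\mbf{h}_{p,f}^*,
\end{equation}
where $\mbf{h}_{p,f}\in\mathbb{C}^T$ is the windowed complex exponential on the $p$-th segment, normalized to unit length. The window and the overlap are arbitrary. The matrix $\mbf{K}_f=\Ima\mbf{H}_f$ is real and antisymmetric, and $\Ima\mbf{S}^{\mbf{x}}(f)=\mbf{x}\mbf{K}_f\mbf{x}^t$. Sums over $f$ run over a fixed finite set $\mathcal{F}$ of frequencies, which may consist of a single one. As in \cite{source}, the target is the Welch spectrum of the realized signal.

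Throughout the paper we assume:
\begin{itemize}
\item[(A1)] the entries of $\mbf{n}$ are independent $\mathcal{N}(0,\alpha^2)$ variables, $\alpha>0$, independent of $\mbf{x}$;
\item[(A2)] $\mbf{x}$ has finite fourth moments, its law is unchanged when its rows are permuted or any row changes sign, and $\Ima\mbf{S}^{\mbf{x}}(f)$ is not almost surely zero for some $f\in\mathcal{F}$.
\end{itemize}
The invariance in (A2) holds when any given waveforms, interacting or not, are placed at uniformly random distinct locations with independent uniform polarities. It also holds in the \emph{white case} of \cite{source}, in which the entries of $\mbf{x}$ are independent $\mathcal{N}(0,\omega^2)$ variables.

A \emph{filter} is a real symmetric $M\times M$ array $\psi$. It defines the estimate
\begin{equation}
\mbf{S}_\psi(f)=\sum_{i,j=1}^M\psi_{ij}\,\frac{\mbf{u}_i^t\mbf{S}^{\mbf{y}}(f)\mbf{u}_j}{\sigma_i\sigma_j}\,\mbf{v}_i\mbf{v}_j^t .
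\end{equation}
The \emph{two--step} filters are those of the form $\psi_{ij}=g(\sigma_i)g(\sigma_j)$ with $g$ real; two--step Tikhonov has $g(\sigma)=\sigma^2/(\sigma^2+\lambda)$. One--step Tikhonov has $\psi_{ij}=\sigma_i^2\sigma_j^2/(\sigma_i^2\sigma_j^2+\mu)$. From now on a \emph{pair} is an ordered pair of distinct indices in $\{1,\dots,M\}$.

\begin{definition}
Let $J\geq1$. A filter has \emph{jitter at most $J$} if, for any two pairs,
\[
\sigma_i\sigma_j\leq\sigma_{i'}\sigma_{j'}\quad\Longrightarrow\quad|\psi_{ij}|\leq J\,|\psi_{i'j'}| .
\]
It is \emph{monotone} if this holds with $J=1$.
\end{definition}

Monotone filters include one--step Tikhonov and truncated SVD, proposed in \cite{source}. They also include iterated Tikhonov for $\mbf{G}\otimes\mbf{G}$, and the Landweber iteration with step at most $\sigma_1^{-4}$.

\begin{definition}
The reconstruction errors of a filter are
\[
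\eI(\psi)=E\sum_f\|\Ima\mbf{S}_\psi(f)-\Ima\mbf{S}^{\mbf{x}}(f)\|_F^2,\qquad
\eS(\psi)=\sum_f\|\mbf{S}_\psi(f)-\mbf{S}^{\mbf{x}}(f)\|_F^2 .
\]
\end{definition}

The second is the error used in \cite{source}, and we return to it in Section 6. In the first, the filter is deterministic, but it may depend on $\mbf{G}$, on $\alpha$ and on the law of the signal.

\section{Reconstruction error of an arbitrary filter}

Let $\mbf{x}_1,\dots,\mbf{x}_N\in\mathbb{R}^T$ be the rows of $\mbf{x}$, written as columns, and set
\[
\tau=\sum_fE(\mbf{x}_1^t\mbf{K}_f\mbf{x}_2)^2,\qquad
\tau_1=\sum_fE\|\mbf{K}_f\mbf{x}_1\|^2,\qquad
\tau_2=\sum_f\|\mbf{K}_f\|_F^2 .
\]
These numbers are positive by (A2). We define
\begin{equation}\label{eq:w}
b=\frac{\alpha^2\tau_1}{\tau},\qquad\theta=\frac{\tau\tau_2}{\tau_1^2},\qquad z_i=\frac{b}{\sigma_i^2},\qquad w_{ij}=1+z_i+z_j+\theta z_iz_j .
\end{equation}
Note that $\theta$ depends neither on $\mbf{G}$ nor on $\alpha$.

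\begin{proposition}\label{prop:error}
For every filter,
\begin{equation}\label{eq:R}
\eI(\psi)=\tau\,[N(N-1)-R(\psi)],\qquad R(\psi)=\sum_{i\neq j}\bigl(2\psi_{ij}-w_{ij}\psi_{ij}^2\bigr).
\end{equation}
The maximum of $R$ is $\Ropt=\sum_{i\neq j}1/w_{ij}$, attained at $\psi_{ij}=1/w_{ij}$. No real linear map applied to $\Ima\mbf{S}^{\mbf{y}}(f)$, the same for all $f\in\mathcal{F}$, has a smaller error than this filter.
\end{proposition}

\begin{proof}
For random functions of $f$ write $\langle A,B\rangle=\sum_fE[A(f)B(f)]$. By (A2) and the antisymmetry of $\mbf{K}_f$,
\[
\langle\mbf{x}_i^t\mbf{K}_f\mbf{x}_j,\ \mbf{x}_{i'}^t\mbf{K}_f\mbf{x}_{j'}\rangle=\tau(\delta_{ii'}\delta_{jj'}-\delta_{ij'}\delta_{ji'}),\qquad E[\mbf{x}_i\mbf{x}_j^t]=\delta_{ij}E[\mbf{x}_1\mbf{x}_1^t].
\]
Indeed, a product in which some row occurs exactly once has mean zero. Both right--hand sides are invariant under an orthogonal change of basis in $\mathbb{R}^N$. The same identities therefore hold for the vectors $\xi_i=\mbf{x}^t\mbf{v}_i$.

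The vectors $\nu_i=\mbf{n}^t\mbf{u}_i/\sigma_i$ are independent, with law $\mathcal{N}(0,\alpha^2\sigma_i^{-2}\mbf{I}_T)$. Put $A_{ij}=\xi_i^t\mbf{K}_f\xi_j$. For $i<j\leq M$,
\[
Z_{ij}:=\frac{\mbf{u}_i^t\Ima\mbf{S}^{\mbf{y}}(f)\mbf{u}_j}{\sigma_i\sigma_j}
=A_{ij}+\xi_i^t\mbf{K}_f\nu_j-\xi_j^t\mbf{K}_f\nu_i+\nu_i^t\mbf{K}_f\nu_j .
\]
As $i<j$ vary, all the terms on the right are mutually orthogonal, and they are orthogonal to the $A_{ij}$ with $j>M$. This follows from the identities above and from the independence and symmetry of the $\nu_i$. The squared norms of the four terms are
\[
\tau,\qquad\alpha^2\tau_1\sigma_j^{-2},\qquad\alpha^2\tau_1\sigma_i^{-2},\qquad\alpha^4\tau_2\sigma_i^{-2}\sigma_j^{-2}.
\]
Hence the $Z_{ij}$ are orthogonal, $\langle Z_{ij},Z_{ij}\rangle=\tau w_{ij}$ and $\langle Z_{ij},A_{ij}\rangle=\tau$. Computing the Frobenius norm in the basis $(\mbf{v}_i)$ gives (\ref{eq:R}). The projection of $A_{ij}$ on the span of all the $Z_{i'j'}$ is $Z_{ij}/w_{ij}$ if $j\leq M$, and zero otherwise. This proves the other claims.
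\end{proof}

An entry that is reconstructed exactly contributes one to $R(\psi)$, and a suppressed entry contributes zero. We therefore call $R(\psi)$ the \emph{number of recovered entries}. We write $\Rtwo$ for its supremum over two--step filters and $\Rone(J)$ for its supremum over filters with jitter at most $J$, and we set $\Rone=\Rone(1)$.

\begin{corollary}\label{cor:white}
In the white case $\theta=1$ and $b=\alpha^2/\omega^2$. Two--step Tikhonov with $\lambda=b$ minimizes $\eI$ among all measurable estimators.
\end{corollary}

\begin{proof}
We have $\tau=\omega^4\tau_2$ and $\tau_1=\omega^2\tau_2$. Given $\mbf{y}$, the $\xi_i$ are independent, with mean $(\xi_i+\nu_i)/(1+z_i)$ for $i\leq M$ and mean zero for $i>M$. So the estimate is the conditional expectation of $\Ima\mbf{S}^{\mbf{x}}(f)$.
\end{proof}

\begin{lemma}\label{lem}
\begin{itemize}
\item[(i)] The contribution of a pair to $R(\psi)$ is at most $\min\{1/w_{ij},2|\psi_{ij}|\}$. It is at least $\psi_{ij}$ if $0\leq\psi_{ij}\leq1/w_{ij}$. The latter condition holds on all pairs for two--step Tikhonov with $\lambda=\lambda_0:=b\max\{1,\sqrt\theta\}$.
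\item[(ii)] If $R(\psi)\geq0$, then $|\psi_{ij}|\leq2\sqrt{\Ropt/w_{ij}}$ on all pairs.
\item[(iii)] If $R(\psi)\geq0$, $\psi$ has jitter at most $J$ and $2\leq m\leq M$, then
\[
|\psi_{ij}|\leq2J\sqrt{\Ropt/z_m}\qquad\text{on all pairs with }\sigma_i\sigma_j\leq\sigma_1\sigma_m .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from (\ref{eq:R}) and from $(1+\Lambda z_i)(1+\Lambda z_j)\geq w_{ij}$ for $\Lambda=\max\{1,\sqrt\theta\}$. For (ii) we use the identity
\begin{equation}\label{eq:loss}
\Ropt-R(\psi)=\sum_{i\neq j}\frac{(1-w_{ij}\psi_{ij})^2}{w_{ij}} .
\end{equation}
It gives $w_{ij}|\psi_{ij}|\leq1+\sqrt{w_{ij}\Ropt}$, and $w_{ij}\Ropt\geq1$. For (iii), apply (ii) to the pair $(1,m)$ and note that $w_{1m}\geq z_m$.
\end{proof}

Since $R(0)=0$, we may always assume $R(\psi)\geq0$ when bounding the suprema from above.

\section{The cost of removing the jitter: two case studies}

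\subsection{Severely ill--posed problems}

Fix a positive non--increasing sequence with
\begin{equation}\label{eq:severe}
\log(\sigma_1^2/\sigma_i^2)\sim c\,i^{1/d}\qquad(i\to\infty),\qquad c,d>0 .
\end{equation}
Geometric decay corresponds to $d=1$. The continuation of a harmonic field between concentric spheres, which is the usual idealization of M/EEG, corresponds to $d=2$: degree $l$ has multiplicity $2l+1$ and is damped geometrically in $l$. Let $F_d(t)$ be the area of
\[
\{(s,s')\in[0,1]^2:\ s^{1/d}+s'^{\,1/d}\leq t\}.
\]
This function is continuous, and it increases strictly on $[0,2]$ from $0$ to $1$. A Beta integral gives
\[
F_d(1)=\frac{\Gamma(d+1)^2}{\Gamma(2d+1)},\qquad F_1(1)=\frac12,\qquad F_2(1)=\frac16 .
\]

\begin{theorem}\label{th:severe}
Consider a sequence of problems in which $\mbf{G}$ has the first $M$ terms of (\ref{eq:severe}) as singular values and $\rho:=\sigma_1^2/b\to\infty$. Put $k=(c^{-1}\log\rho)^d$. Assume that, for some $\beta,\gamma\in[0,1]$,
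\[
\theta=\rho^{\gamma+o(1)},\qquad J^2=\rho^{\beta+o(1)},\qquad\liminf M/k>(1+\beta)^d .
\]
Then
\begin{equation}\label{eq:limits}
\frac{\Ropt}{k^2}\to F_d(2-\gamma),\qquad
\frac{\Rtwo}{k^2}\to\Bigl(1-\frac\gamma2\Bigr)^{2d},\qquad
\frac{\Rone(J)}{k^2}\to F_d\bigl(\min\{1+\beta,\,2-\gamma\}\bigr).
\end{equation}
The second limit is attained by two--step Tikhonov. If $\beta=0$, the third is attained by one--step Tikhonov.
\end{theorem}

\begin{proof}
Put $a_i=\log(\sigma_1^2/\sigma_i^2)/\log\rho$, so that $z_i=\rho^{a_i-1}$ and
\begin{equation}\label{eq:wa}
w_{ij}=1+\rho^{a_i-1}+\rho^{a_j-1}+\rho^{a_i+a_j-2+\gamma+o(1)} .
\end{equation}
By (\ref{eq:severe}), $a_i-(i/k)^{1/d}\to0$ uniformly for $i\leq Ck$, for any fixed $C$. Up to $o(k^2)$, we can thus count pairs by computing areas. We have $k=\rho^{o(1)}$, and only $O(k)$ indices have $a_i\leq3$. Moreover, $\sum_i\rho^{-a_i}=O(1)$ and
\[
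\sum_{a_j>3}\rho^{-a_j}\leq\rho^{-5/2}\sum_j(\sigma_j/\sigma_1)^{1/3}=O(\rho^{-5/2}).
\]
As $1/w_{ij}\leq\theta^{-1}\rho^{2-a_i-a_j}$, the pairs with $\max\{a_i,a_j\}>3$ contribute at most $\rho^{-1/2+o(1)}$ to any $R(\psi)$. We ignore them in the upper bounds, where only $O(k^2)$ pairs then remain. Below, $\eta>0$ is small and tends to zero after the limit is taken.

\emph{The optimal filter.} By (\ref{eq:wa}), $w_{ij}\to1$ uniformly when $a_i,a_j\leq1-\eta$ and $a_i+a_j\leq2-\gamma-\eta$. Also, $w_{ij}\to\infty$ uniformly when $\max\{a_i,a_j\}\geq1+\eta$ or $a_i+a_j\geq2-\gamma+\eta$. This gives the first limit.

\emph{Two--step filters.} Take Tikhonov with $\lambda=\lambda_0=b\rho^{\gamma/2+o(1)}$. Then $\psi_{ij}\to1$ when $a_i,a_j\leq1-\gamma/2-\eta$, and Lemma~\ref{lem}(i) gives the lower bound.

Conversely, let $\psi_{ij}=g_ig_j$ with $R(\psi)\geq0$. By Lemma~\ref{lem}(ii), $|g_ig_j|=O(k)$ on all pairs, so $|g_i|=O(\sqrt k)$ for all indices but at most one. Call an index weak if $a_i\geq1-\gamma/2+\eta$. For two distinct weak indices $w_{ij}\geq\rho^{2\eta+o(1)}$, hence $|g_ig_j|\leq\rho^{-\eta+o(1)}$. So $|g_i|\leq\rho^{-\eta/2+o(1)}$ for all weak indices but at most one. The two exceptional indices occur in $O(k)$ pairs, and each of these contributes at most one. Every other pair containing a weak index contributes $o(1)$. Therefore $\limsup\Rtwo/k^2\leq(1-\gamma/2+\eta)^{2d}$.

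\emph{Filters with jitter at most $J$.} Put $t=\min\{1+\beta,2-\gamma\}$ and $m=\lceil(1+\beta+\eta)^dk\rceil$. For small $\eta$ we eventually have $m\leq M$, and $a_m\to1+\beta+\eta$. By Lemma~\ref{lem}(iii),
\[
|\psi_{ij}|\leq\rho^{-\eta/2+o(1)}\qquad\text{whenever }a_i+a_j\geq a_m .
\]
These pairs contribute $o(k^2)$ in total. Bounding the others by $1/w_{ij}$ gives $\limsup\Rone(J)/k^2\leq F_d(t+\eta)$.

For the lower bound, set $\psi_{ij}=0$ if $a_i+a_j>t-\eta$. On the other pairs set $\psi_{ij}=1$ if $a_i,a_j\leq1-\eta$, and $\psi_{ij}=1/J$ otherwise. This filter has jitter at most $J$. Each pair of the first kind contributes $1-o(1)$. Each pair of the second kind contributes at least
\[
-\frac{w_{ij}-1}{J^2}\geq-\frac{2\rho^{\beta-\eta}+\rho^{-\eta+o(1)}}{J^2}=-o(1).
\]
This proves the third limit.

Finally, let $\beta=0$, so that $t=1$. One--step Tikhonov with $\mu=(2\rho+\theta)b^2$ has $1/\psi_{ij}=1+(2\rho+\theta)z_iz_j$. This is at least $w_{ij}$, because $z_i,z_j\geq1/\rho$, and it tends to one when $a_i+a_j\leq1-\eta$. Lemma~\ref{lem}(i) concludes the proof.
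\end{proof}

\begin{remark}
If $\theta$ is fixed, then $\gamma=0$. Two--step Tikhonov is then asymptotically optimal among linear estimators, and $\Rone/\Rtwo\to F_d(1)$. A filter can be asymptotically optimal only if its jitter is at least $\rho^{1/2-o(1)}$, when $\liminf M/k>2^d$. Jitter of size $\rho^{o(1)}$ brings no gain at leading order.
\end{remark}

\begin{remark}
Theorem~\ref{th:severe} also locates the regime in which the expectation of \cite{source} is correct. The limit for monotone filters exceeds the two--step limit exactly when
\[
\gamma>2-2F_d(1)^{1/(2d)} .
\]
The threshold is $2-\sqrt2$ for $d=1$ and about $0.72$ for $d=2$. To interpret it, take a stationary signal and $P$ disjoint segments, so that $\tau_1$ and $\tau_2$ are proportional to $1/P$. If lagged interactions keep $\tau$ of constant order, both $\theta$ and $\rho$ grow linearly with $P$. Large values of $\gamma$ thus describe recordings that are long compared with the signal--to--noise ratio of one segment.
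\end{remark}

\subsection{Mildly ill--posed problems}

When the singular values decay polynomially, the loss is no longer a constant factor. Below, $\zeta$ is the Riemann zeta function.

\begin{theorem}\label{th:mild}
Let $\sigma_i=i^{-r/2}$ with $r>1$, and write $b=k^{-r}$. Let $k\to\infty$, with $\theta$ and $J$ fixed and $M\geq k^{2r/(r-1)}$. Then $\Ropt$ and $\Rtwo$ are of order $k^2$, and two--step Tikhonov attains this order. In contrast,
\begin{equation}\label{eq:mild}
\Rone(J)\sim\frac{\pi}{r\sin(\pi/r)}\left(\frac{J^2}{2\zeta(r+1)}\right)^{1/r}k\,(\log k)^{1+1/r}.
\end{equation}
For $J=1$, one--step Tikhonov attains (\ref{eq:mild}).
\end{theorem}

\begin{proof}
Here $z_i=(i/k)^r$. Since $w_{ij}\geq\min\{1,\theta\}(1+z_i)(1+z_j)$, we have $\Ropt=O(k^2)$. Lemma~\ref{lem}(i), applied with $\lambda=\lambda_0$ and the pairs $i,j\leq k$, gives the matching lower bound.

Put $\ell=\log k$ and $h(s)=1/(1+s^r)$, and define $m$ by
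\[
2\zeta(r+1)(m/k)^r=J^2\ell .
\]
Then (\ref{eq:mild}) reads $\Rone(J)\sim m\ell\int_0^\infty h$. Note that $m=o(k^2)$ and $\log m\sim\ell$.

The number of couples of positive integers with $ij\leq t$ is asymptotic to $t\log t$, and it is at most $t(1+\log t)$ for $t\geq1$. By partial summation,
\begin{equation}\label{eq:tail}
\sum_{ij>t}(ij)^{-r}=O(t^{1-r}\log t).
\end{equation}
Moreover, $\sum_{j\leq y}j^r$ is at most $y^{r+1}$ and is asymptotic to $y^{r+1}/(r+1)$. We take $y=sm/i$, sum over $i$ by dominated convergence, and remove the negligible terms with $i=j$. For fixed $s>0$ we obtain
\begin{equation}\label{eq:count}
\#\{i\neq j:\ ij\leq sm\}\sim s\,m\ell,\qquad
\sum_{i\neq j,\ ij\leq sm}(z_i+z_j)\sim J^2\,\frac{s^{r+1}}{r+1}\,m\ell .
\end{equation}
The last sum is at most $J^2s^{r+1}m\ell$ for every $s>0$.

\emph{Upper bound.} Fix $q>1$ and $n_0\in\mathbb{Z}$. Let $B_n$ be the set of pairs with $q^{n-1}<ij/m\leq q^n$, and let $U_n=\sum_{B_n}(z_i+z_j)$. Let $n_1$ be the largest $n$ with $q^nm\leq M$. By (\ref{eq:tail}) and the assumption on $M$, the blocks with $n>n_1$ contribute at most
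\[
\theta^{-1}k^{2r}\sum_{ij>M/q}(ij)^{-r}=O(\ell).
\]
On the other blocks we bound the contribution of a pair by $(2\psi_{ij}-\psi_{ij}^2)-(z_i+z_j)\psi_{ij}^2$.

Let $p_n=\min\{1,\max_{B_n}|\psi_{ij}|\}$. On $B_n$ we have $2\psi_{ij}-\psi_{ij}^2\leq2p_n-p_n^2$. On $B_{n-1}$ the jitter condition gives $|\psi_{ij}|\geq p_n/J$. We combine the first term on $B_n$ with the second term on $B_{n-1}$ and maximize over $p_n$:
\begin{equation}\label{eq:blocks}
\Rone(J)\leq\sum_{n<n_0}|B_n|+\sum_{n=n_0}^{n_1}\frac{|B_n|^2}{|B_n|+J^{-2}U_{n-1}}+O(\ell).
\end{equation}
For $n_0\leq n\leq n_1$ and large $k$ we have $|B_n|\leq C(1+|n|)q^nm\ell$. The pairs $(1,j)$ alone give $U_{n-1}\geq C^{-1}q^{n(r+1)}m\ell$. Here $C$ does not depend on $n$ or $k$. After division by $m\ell$, the terms of the second sum are therefore dominated by a multiple of the summable sequence $(1+|n|)^2q^{n(1-r)}$. By (\ref{eq:count}), the $n$-th of them has a limit that is at most
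\[
\frac{q^n-q^{n-1}}{1+q^{(n-2)r-1}}\leq\int_{q^{n-1}}^{q^n}\frac{ds}{1+q^{-2r-1}s^r}.
\]
Hence
\[
\limsup\frac{\Rone(J)}{m\ell}\leq q^{n_0}+\int_0^\infty\frac{ds}{1+q^{-2r-1}s^r}.
\]
Letting $n_0\to-\infty$ and then $q\to1$ gives the upper bound.

\emph{Lower bound.} Let $\chi_{ij}=1/J$ if $\min\{i,j\}\leq\ell$, and $\chi_{ij}=1$ otherwise. The filter $\psi_{ij}=\chi_{ij}h(ij/m)$ has jitter at most $J$. For $J=1$ it is one--step Tikhonov with $\mu=m^{-r}$.

For fixed $s$, only $O(m\log\ell)$ pairs have $ij\leq sm$ and $\min\{i,j\}\leq\ell$. Since $0\leq\psi_{ij}\leq1$, the first relation in (\ref{eq:count}) yields
\[
\sum_{i\neq j}(2\psi_{ij}-\psi_{ij}^2)\geq(1-o(1))\,m\ell\int_0^\infty(2h-h^2).
\]
The pairs with $\min\{i,j\}>\ell$ contribute at most $2k^{-r}(sm)^{r+1}\sum_{i>\ell}i^{-r-1}=o(m\ell)$ to the second sum in (\ref{eq:count}). It follows that
\[
W(s):=\frac1{m\ell}\sum_{i\neq j,\ ij\leq sm}\chi_{ij}^2(z_i+z_j)\to\frac{s^{r+1}}{r+1},\qquad W(s)\leq J^2s^{r+1}.
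\]
The function $s^{r+1}(h^2)'(s)$ is integrable because $r>1$. Dominated convergence and an integration by parts give
\[
\frac1{m\ell}\sum_{i\neq j}(z_i+z_j)\psi_{ij}^2=-\int_0^\infty W\,(h^2)'\ \to\ \int_0^\infty s^rh^2 .
\]
Finally, by $s^rh^2\leq h$ and (\ref{eq:tail}),
\[
\sum_{i\neq j}z_iz_j\psi_{ij}^2\leq\Bigl(\frac m{k^2}\Bigr)^r\sum_{i,j}h(ij/m)=o(m\ell).
\]
As $2h-h^2-s^rh^2=h$, we conclude that $R(\psi)\geq(1-o(1))\,m\ell\int_0^\infty h$.
\end{proof}

\begin{remark}
In both case studies, one--step Tikhonov is asymptotically the best monotone filter. The loss is therefore caused by monotonicity itself, and a method of higher qualification with monotone factors does not remove it.
\end{remark}

\section{Beyond the case studies: arbitrary forward matrices}

We now determine how far each approach can fall behind the other. The possible advantage of the one--step approach is bounded independently of $\mbf{G}$ and of the number of sensors.

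\begin{theorem}\label{th:kant}
For every $\mbf{G}$, the two--step filter with
\[
g(\sigma)=\left(\frac{2\sqrt\theta}{1+\sqrt\theta}\right)^{1/2}\frac{\sigma^2}{\sigma^2+b\sqrt\theta}
\]
satisfies $R(\psi)\geq4\sqrt\theta\,(1+\sqrt\theta)^{-2}\,\Ropt$. For each $\theta\geq1$,
\begin{equation}\label{eq:kant}
\sup\frac{\Rone}{\Rtwo}=\frac{(1+\sqrt\theta)^2}{4\sqrt\theta},
\end{equation}
where the supremum is over all forward matrices, of any size, and all signals with this value of $\theta$.
\end{theorem}

\begin{proof}
Put $s=\sqrt\theta$. The ratio
\[
\frac{w_{ij}}{(1+sz_i)(1+sz_j)}=\frac{1+(z_i+z_j)+s^2z_iz_j}{1+s(z_i+z_j)+s^2z_iz_j}
\]
lies between $1$ and $1/s$. Hence $w_{ij}\psi_{ij}$ lies between $2s/(1+s)$ and $2/(1+s)$, so that $|1-w_{ij}\psi_{ij}|\leq|s-1|/(s+1)$. The first claim follows from (\ref{eq:loss}), and it gives ``$\leq$'' in (\ref{eq:kant}).

For the converse, multiply a white Gaussian signal by an independent scalar variable $\varkappa$. Then $\theta=E\varkappa^4/(E\varkappa^2)^2$, which can take any value in $[1,\infty)$. Choose $\mbf{G}$ so that $z_i=1/n$ for $n$ indices and $z_i=n$ for the remaining $\lfloor sn^2\rfloor$ indices, and let $n\to\infty$. There are three types of pairs, according to whether they contain zero, one or two indices of the second group. Their numbers are asymptotic to $n^2$, $2sn^3$ and $s^2n^4$, and their weights satisfy
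\[
w_{(1)}\sim1,\qquad w_{(2)}\sim n,\qquad w_{(3)}\sim s^2n^2 .
\]
The filter $1/w_{ij}$ is monotone, so $\Rone=\Ropt\sim2(1+s)n^2$. This settles the case $s=1$, and we assume $s>1$.

For a two--step filter, let $y_1,y_2,y_3$ be the values of $w_{ij}\psi_{ij}$ on the three types. Then $y_1,y_3\geq0$ and $y_1y_3=s_n^2y_2^2$, where $s_n=(w_{(1)}w_{(3)})^{1/2}/w_{(2)}\to s$. Thus $y_1+y_3\geq2s_ny_2$, that is,
\[
(y_1-1)+(y_3-1)+2s_n(1-y_2)\geq2(s_n-1).
\]
By (\ref{eq:loss}) and the Cauchy--Schwarz inequality, uniformly over two--step filters,
\begin{align*}
\Ropt-R(\psi)&=(1+o(1))\,n^2\bigl[(1-y_1)^2+2s_n(1-y_2)^2+(1-y_3)^2\bigr]\\
&\geq(1+o(1))\,n^2\,\frac{2(s-1)^2}{1+s}.
\end{align*}
Hence $\limsup\Rtwo/\Ropt\leq1-(s-1)^2/(s+1)^2=4s/(1+s)^2$.
\end{proof}

In the other direction there is no bound independent of $M$, even in the white case. We state the result directly for the errors.

\begin{theorem}\label{th:worst}
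Consider the white case with $M\geq3$, and let $\psi^*$ be two--step Tikhonov with $\lambda=\alpha^2/\omega^2$. For every $\mbf{G}$ with $M$ rows,
\[
1\leq\inf_{\psi\ \mathrm{monotone}}\frac{\eI(\psi)}{\eI(\psi^*)}\leq C_M:=\frac M2-1+\frac1{M-1}.
\]
For every $M\geq3$, the constant $C_M$ cannot be lowered.
\end{theorem}

\begin{proof}
The left inequality is Corollary~\ref{cor:white}. Taking $N>M$ adds the same constant to both errors, so we may assume $N=M$. Put $\varphi_i=1/(1+z_i)$ and $e_{ij}=1-\varphi_i\varphi_j$. Then $\eI(\psi^*)=2\tau\sum_{i<j}e_{ij}$. Consider the monotone filter
\[
\psi_{ij}=\min\{1/w_{i'j'}:\ i'\neq j',\ z_{i'}z_{j'}\leq z_iz_j\}.
\]
By Lemma~\ref{lem}(i), $\eI(\psi)\leq2\tau\sum_{i<j}(1-\psi_{ij})$.

If $z_{i'}z_{j'}\leq z_1z_j$, then $(z_{i'}-z_1)(z_{j'}-z_1)\geq0$ gives $z_{i'}+z_{j'}\leq z_1+z_j$. Hence $1-\psi_{1j}=e_{1j}$. Likewise, if $z_{i'}z_{j'}\leq z_iz_M$, then $(z_M-z_{i'})(z_M-z_{j'})\geq0$ gives $z_{i'}+z_{j'}\leq z_i+z_M$. Hence $1-\psi_{ij}\leq e_{iM}$ for $i<j$. It follows that
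\begin{equation}\label{eq:weights}
\sum_{i<j}(1-\psi_{ij})\leq\sum_{j=2}^{M-1}e_{1j}+\sum_{i=1}^{M-1}n_ie_{iM},\qquad n_1=1,\quad n_i=M-i\quad(i\geq2).
\end{equation}
Let $s_m=\sum_{i\leq m}(n_i-C_M)$. Then $s_1=1-C_M\leq0$, $s_2=1-2/(M-1)\geq0$ and $s_{M-1}=0$. The sequence $s_m$ is concave, so $s_m\geq0$ for $2\leq m\leq M-1$. Since $e_{iM}$ is non--decreasing in $i$, summation by parts gives
\[
\sum_{i=1}^{M-1}(n_i-C_M)e_{iM}=-\sum_{m=1}^{M-2}s_m(e_{m+1,M}-e_{mM})\leq(C_M-1)(e_{2M}-e_{1M}).
\]
Moreover, $e_{2M}-e_{1M}=\varphi_M(\varphi_1-\varphi_2)\leq1-\varphi_2\leq e_{12}$. The right--hand side of (\ref{eq:weights}) is therefore at most $C_M\sum_{i<j}e_{ij}$.

For sharpness, take $z_1=t^{-4}$, $z_2=\dots=z_{M-1}=t^{-1}$ and $z_M=t$, and let $t\to\infty$. Then $\eI(\psi^*)\to2\tau(M-1)$. Only $2(M-2)$ pairs have $\sigma_i\sigma_j>\sigma_1\sigma_M$. Lemma~\ref{lem}(iii) with $m=M$ gives $\Rone\leq2(M-2)+o(1)$. So the lower limit of the ratio is at least
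\[
\frac{M(M-1)-2(M-2)}{2(M-1)}=C_M. \qedhere
\]
\end{proof}

\section{The whole cross--power spectrum}

We return to the white case and to the error $\eS$ of \cite{source}, which includes the real part and is defined for each realization. In the next theorem the filter may be chosen after seeing both the data and the true signal. The bound therefore covers every parameter choice rule.

\begin{theorem}\label{th:path}
Consider the white case, with $T$ and the matrices $\mbf{H}_f$ fixed. Let the singular values be the first $M$ terms of (\ref{eq:severe}), and let $M=N\to\infty$ with $\alpha=\omega M^2\sigma_M$. Let $\psi^*$ be two--step Tikhonov with $\lambda=\alpha^2/\omega^2$, and let $1\leq J=o(M)$. Then, in probability,
\[
\frac{\eS(\psi^*)}{\eS(0)}\to0,\qquad
\inf_\psi\frac{\eS(\psi)}{\eS(0)}\to1-\frac{\Gamma(d+1)^2}{\Gamma(2d+1)} .
\]
The infimum is taken, for each realization, over all filters with jitter at most $J$. For $d=2$ its limit is $5/6$.
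\end{theorem}

\begin{proof}
Let $\omega=1$. With the notation of Proposition~\ref{prop:error}, the vectors $\xi_i\sim\mathcal{N}(0,\mbf{I}_T)$ and $\nu_i\sim\mathcal{N}(0,z_i\mbf{I}_T)$ are all independent, and $z_i=M^4\sigma_M^2/\sigma_i^2$. Define vectors in $\mathbb{C}^{\mathcal{F}}$ by
\[
X_{ij}=(\xi_i^t\mbf{H}_f\xi_j)_f,\qquad Y_{ij}=\bigl((\xi_i+\nu_i)^t\mbf{H}_f(\xi_j+\nu_j)\bigr)_f .
\]
Then $\eS(\psi)=\sum_{i,j}\|\psi_{ij}Y_{ij}-X_{ij}\|^2$. Let $\kappa=E\|X_{12}\|^2>0$. Terms with disjoint indices are independent. By Chebyshev's inequality, for any deterministic set $B$ of pairs,
\begin{equation}\label{eq:lln}
\sum_B\|X_{ij}\|^2=\kappa|B|+O_P(M^{3/2}).
\end{equation}
The diagonal terms sum to $O_P(M)$, so $\eS(0)/M^2\to\kappa$ in probability.

Fix $\eta\in(0,1)$ and let $I=\lfloor(1-\eta)M\rfloor$. By (\ref{eq:severe}), $z_I\to0$. Hence $E\|Y_{ij}-X_{ij}\|^2\to0$ uniformly for $i,j\leq I$.

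The vectors $(\xi_i+\nu_i)/(1+z_i)$ have covariance at most $\mbf{I}_T$. Thus $E\|\psi^*_{ij}Y_{ij}-X_{ij}\|^2$ is bounded uniformly in $i,j,M$, and it tends to zero uniformly for $i,j\leq I$. It follows that $\limsup E\,\eS(\psi^*)/M^2=O(\eta)$, which proves the first limit.

Next, consider one--step truncated SVD, with $\psi_{ij}=1$ exactly when $\sigma_i\sigma_j>\sigma_1\sigma_I$. It retains $((1-\eta)^2F_d(1)+o(1))M^2$ pairs, all with $i,j<I$. By (\ref{eq:lln}), its relative error tends to $1-(1-\eta)^2F_d(1)$. This gives the upper bound on the infimum.

For the lower bound we may assume $\eS(\psi)\leq\eS(0)$. Then
\[
|\psi_{1M}|\,\|Y_{1M}\|\leq2\,\eS(0)^{1/2}=O_P(M).
\]
The vector $Y_{1M}$ has the law of $\sqrt{(1+z_1)(1+z_M)}\,X_{12}$. Here $z_M=M^4$, and $X_{12}$ is almost surely nonzero, with a law that does not depend on $M$. So $|\psi_{1M}|\leq\delta_M$ for a random variable $\delta_M=O_P(1/M)$ that does not depend on $\psi$.

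Let $B$ be the set of pairs with $i,j\leq I$ and $\sigma_i\sigma_j\leq\sigma_1\sigma_M$. Then $|B|\geq((1-\eta)^2-F_d(1)-o(1))M^2$. On $B$ we have $|\psi_{ij}|\leq J\delta_M=o_P(1)$, and $\sum_B\|Y_{ij}\|^2=O_P(M^2)$. By the triangle inequality and (\ref{eq:lln}), simultaneously for all such filters,
\[
\eS(\psi)^{1/2}\geq\Bigl(\sum_B\|X_{ij}\|^2\Bigr)^{1/2}-J\delta_M\Bigl(\sum_B\|Y_{ij}\|^2\Bigr)^{1/2}=\sqrt{\kappa|B|}-o_P(M).
\]
Letting $\eta\to0$ concludes the proof.
\end{proof}

Theorem~\ref{th:path} keeps the recording length fixed, while the theorems of \cite{source} concern infinitely long recordings. In that limit the mixed terms disappear and the off--diagonal filter factors play no role. Even so, one--step Tikhonov does not gain.

\begin{proposition}\label{prop:long}
In the white case, replace $\mbf{S}^{\mbf{x}}(f)$ by $\omega^2\mbf{I}_N$ and $\mbf{S}^{\mbf{y}}(f)$ by $\omega^2\mbf{G}\mbf{G}^t+\alpha^2\mbf{I}_M$. For every $\mu>0$ there is a $\lambda>0$, independent of $\mbf{G}$, such that two--step Tikhonov with parameter $\lambda$ has an error $\eS$ no larger than that of one--step Tikhonov with parameter $\mu$. The inequality is strict unless all singular values coincide.
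\end{proposition}

\begin{proof}
We have $\eS(\psi)=|\mathcal{F}|\,\omega^4\bigl[N-M+\sum_ir_i^2\bigr]$, where $r_i=\psi_{ii}(1+z_i)-1$. Put $m=\mu/b^2$, let $\Lambda\in(0,1/2)$ solve $\Lambda^2=m(1-2\Lambda)$, and take $\lambda=\Lambda b$. The residuals of the two methods are
\[
r_i^{\mathrm{one}}=\frac{z_i(1-mz_i)}{1+mz_i^2},\qquad
r_i^{\mathrm{two}}=\frac{z_i(1-2\Lambda-\Lambda^2z_i)}{(1+\Lambda z_i)^2}
=\frac{1-2\Lambda+\Lambda^2z_i^2}{1+2\Lambda z_i+\Lambda^2z_i^2}\;r_i^{\mathrm{one}} .
\]
The last fraction lies in $(0,1)$, and $r_i^{\mathrm{one}}$ vanishes only if $z_i=1/m$.
\end{proof}

\section{Discussion and future work}

We have quantified the improvement that can be expected from the one--step proposal of \cite{source}. Under our assumptions, the jitter of the two--step filter factors reflects the actual distribution of the noise among the pairs of singular vectors. In the two case studies with fixed $\theta$, removing it costs a constant fraction or almost all of the recoverable imaginary spectrum. Monotone filters become competitive when $\theta$ is large. Theorem~\ref{th:severe} gives the transition for severely ill--posed problems, and Theorem~\ref{th:kant} bounds their advantage for all forward matrices.

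These results do not conflict with the theorems of \cite{source}, which concern the choice of the parameter. Nor do they rule out working directly on the sensor spectrum. The optimal filter $1/w_{ij}$ does so, and it needs only the SVD of $\mbf{G}$ and the two numbers $b$ and $\theta$. What fails is the use of the singular values of $\mbf{G}\otimes\mbf{G}$ alone to rank the components.

The results have three limitations. First, the lower bounds concern filters. They do not apply to methods that exploit sparsity or other structure, such as those of \cite{psiicos,carini}. Second, Theorems~\ref{th:severe}, \ref{th:mild} and \ref{th:path} are asymptotic, and they do not predict the size of the loss for a given device; for this one can evaluate (\ref{eq:R}) on the actual singular values. Third, we treat the whole spectrum only for white signals, whose off--diagonal entries are sampling fluctuations, and we treat interacting sources only through the imaginary part.

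It would be useful to extend the bounds to the real part for interacting sources, to normalized metrics such as coherency, and to sources whose positions are not uniformly distributed. The estimation of $b$ and $\theta$ from the data also remains open.

\end{document}
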